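# One Ranking for Every Metric: No-Harm Recommendation under Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommender trained on confounded logs should replace the deployed one only if it cannot make things worse. The Benchmarked Robust Deconfounder (BRD) of Ding et al. gives such a guarantee for prediction error. Users, however, receive ranked lists, which are judged by many metrics at once. This work asks whether one list can safely improve all of them, and by how much.

We show that BRD can damage a ranking under every admissible confounder, and that every pointwise score correction is either unsafe or leaves the ranking unchanged. We then propose *Benchmarked Robust Ranking* (BRR), which re-ranks $n$ items in $O(n\log n)$ time without being told the metric. Its list attains the largest worst-case gain of any randomized ranking for every cutoff and every position discount simultaneously. With independent labels, it harms no monotone metric, and it secures at least a $\Gamma^{-2}$ share of the best guarantee for NDCG, Recall and AUC, where $\Gamma$ is the confounding strength. Finally, we characterize the convex uncertainty sets that allow such a list. Up to a common shift, one list is always optimal at all cutoffs exactly for sets defined by bounds on pairwise differences. For $n\ge4$, one list is always optimal for all discounts exactly for boxes.

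**KEYWORDS:** Recommendation, Unmeasured confounder, Sensitivity analysis, Safe ranking

## 1 INTRODUCTION

When relevance probabilities are known, sorting by them is optimal whichever standard metric is used [18]. Unmeasured confounders take this principle away, because the logs then determine each probability only up to an interval. Existing methods respond by protecting a *benchmark*, in two main ways.

- *Worst-case improvement* methods [2, 9, 17] optimize the least favorable difference from the benchmark. BRD [4] brings this idea to recommendation. The guarantee concerns the one objective that was optimized.
- *Safe ranking* methods keep item exposure close to that of the benchmark [7], or exchange neighbors once their order is certain [12]. They do not seek the largest gain that can be guaranteed.

Ding et al. [4] prove a no-harm theorem for prediction error and evaluate BRD by per-user AUC and NDCG. This raises a question: **is there a no-harm deconfounder for the ranking itself, and must it depend on the metric?**

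One might expect a trade-off. Maximin top-$K$ selection under intervals, without a benchmark, needs randomization, and its solutions need not be consistent across $K$ [6]. Minimizing worst-case regret against the ideal list is NP-hard even for a linear discount [11]. We show that with a benchmark, one easily computed list is optimal for all discounts, and we determine exactly which uncertainty sets have this property.

Our main contributions are as follows:

- We prove that correcting scores one item at a time cannot improve a ranking safely (Theorem 3.1).
- We construct one list that is exactly maximin for all positional metrics and harmless for all monotone metrics (Theorems 3.2 and 3.3).
- We classify all compact convex uncertainty sets by whether such a list exists (Theorems 3.4, 4.1 and 4.2).

## 2 PROBLEM FORMULATION

Fix a user and $n$ candidate items, numbered in the order of the benchmark list. Write $[K]=\{1,\dots,K\}$. All probabilities are conditional on the measured features. Item $i$ has the following components:

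- *Treatment*: the exposure $o_i\in\{0,1\}$, with nominal propensity $p_i=\mathbb P(o_i=1)>0$.
- *Potential outcome*: the label $r_i\in\{0,1\}$ that exposure would reveal.
- *Observed rate*: $q_i=\mathbb P(r_i=1\mid o_i=1)$.
- *Relevance*: $\mu_i=\mathbb P(r_i=1)$.

Exposure and label are independent given an unmeasured confounder $h_i$. Following [4, 20], the true inverse propensity $\tilde w_i=1/\mathbb P(o_i=1\mid h_i)$ lies in $[a_i,b_i]$, where $\Gamma\ge1$ and
$$a_i=1+(1/p_i-1)/\Gamma,\qquad b_i=1+(1/p_i-1)\Gamma .$$
Since $\mu_i=\mathbb E[o_ir_i\tilde w_i]$ and $1-\mu_i=\mathbb E[o_i(1-r_i)\tilde w_i]$, we have $\mu_i\in[\alpha_i,\beta_i]$ with
$$\alpha_i=\max\{p_iq_ia_i,\ 1-p_i(1-q_i)b_i\},\qquad \beta_i=\min\{p_iq_ib_i,\ 1-p_i(1-q_i)a_i\}.\tag{1}$$
These are the known sharp bounds (cf. [5]). For $0<q_i<1$, any value in the interval is attained by $h_i=r_i$ with inverse propensities $\mu_i/(p_iq_i)$ and $(1-\mu_i)/(p_i(1-q_i))$. Otherwise the interval is a point. The uncertainty set is thus the box $\mathcal B=\prod_i[\alpha_i,\beta_i]$. As $b_i\le\Gamma^2a_i$,
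$$\beta_i\le\Gamma^2\alpha_i,\qquad 1-\alpha_i\le\Gamma^2(1-\beta_i).\tag{2}$$

A *metric* $M$ is a function of the labels $y\in\{0,1\}^n$ read in ranked order.

- $M$ is *positional* if $M(y)=\sum_kv_ky_k$ with $v_1\ge\dots\ge v_n$. Examples are DCG, the number $H_K$ of hits above cutoff $K$, and the *rank sum* $v_k=n-k$. The last is the numerator of AUC, up to a term that does not depend on the ranking.
- $M$ is *monotone* if exchanging a 0 with a later 1 never decreases it. This also covers NDCG@$K$, Recall@$K$, AUC, average precision and reciprocal rank. Ratios with zero denominator are set to 0.

For non-positional metrics we assume that labels are independent across items. Positional metrics need no such assumption.

A ranking $\pi$ puts item $i$ at position $\pi(i)$. For a possibly randomized ranking $\rho$, let $G_M(\rho,\mu)$ be its expected metric minus that of the benchmark. Its *guarantee* and the best guarantee are
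$$g_M(\rho)=\min_{\mu\in\mathcal B}G_M(\rho,\mu),\qquad V_M=\max_\rho g_M(\rho)\ge0 .$$
We call $\rho$ *harmless* for $M$ if $g_M(\rho)\ge0$, and *maximin* if $g_M(\rho)=V_M$. The same definitions apply to other uncertainty sets.

## 3 PROPOSED METHODS

We first show why score correction fails. We then present BRR and extend it to confounders that couple items. Proofs are in Appendix A.1.

### 3.1 Motivation

Let $f_i^0\in[0,1]$ be the benchmark score. With unrestricted scores and unlimited data, BRD-IPS [4] chooses $f_i$ to minimize
$$\mathbb E\max_{w\in[a_i,b_i]}o_i\{(f_i-r_i)^2-(f_i^0-r_i)^2\}\,w.\tag{3}$$
This is a *pointwise correction*: it sorts items by a function $F(f_i^0,p_i,q_i)$. We let ties follow the benchmark.

**Theorem 3.1.** *(a) There is an instance in which BRD attains a strictly negative objective, yet strictly lowers expected Precision@1, NDCG and AUC under every admissible confounder.*

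*(b) Let $\Gamma>1$. Suppose a pointwise correction $F:[0,1]\times(0,1)^2\to\mathbb R$ is harmless for $H_1$ on all two-item instances. Then it never reverses two items with different benchmark scores.*

Part (a) does not contradict [4], whose theorem concerns prediction error. Part (b) shows that sharper bounds or another pointwise loss cannot repair the problem.

### 3.2 Benchmarked Robust Ranking Framework

For a single cutoff $K$, the solution follows the usual logic of worst-case improvement [2, 9]. Items entering the top $K$ are valued at their lower bounds, and items leaving it at their upper bounds. BRR sweeps the cutoff down the list and never revises a choice.

**Algorithm 1: Benchmarked Robust Ranking (BRR)**

```
Input: intervals [α_i, β_i], listed in benchmark order.
Give every item i the key α_i;
for K = 1, ..., n do
    If item K is still unplaced, raise its key to β_K;
    Place an unplaced item with the largest key at position K;
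end
Return the resulting ranking π*;
```

With a heap, this takes $O(n\log n)$ time.

**Theorem 3.2 (simultaneous optimality).** *For any box $\mathcal B$ there is one $\mu^*\in\mathcal B$ such that, for every positional metric $M$, every randomized ranking $\rho$ and every $\mu\in\mathcal B$,*
$$G_M(\rho,\mu^*)\le G_M(\pi^*,\mu^*)\le G_M(\pi^*,\mu).\tag{4}$$
*Hence $\pi^*$ is maximin for all positional metrics at once.*

Thus neither the best list nor the least favorable confounder depends on the discount, and randomization gains nothing.

**Theorem 3.3 (no-harm property for rankings).** *Let $M$ be a monotone metric.*

*(a) $\pi^*$ is harmless for $M$.*

*(b) $\pi^*$ maximizes the expectation of $M$ at $\mu^*$, so no ranking can guarantee a further strict improvement over $\pi^*$.*

*(c) For the box (1), if $M$ is NDCG@$K$, Recall@$K$ or AUC, then $g_M(\pi^*)\ge\Gamma^{-2}V_M$. For Recall@1, no deterministic method achieves a larger constant on all instances.*

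If $M$ is monotone, so is $\mathbb 1\{M\ge t\}$ for every $t$. Part (a) therefore gives stochastic dominance over the benchmark under every admissible confounder.

### 3.3 BRR with Coupled Confounding

A confounder such as financial status should distort similarly priced items similarly. We can express this by adding constraints $|(\mu_i-q_i)-(\mu_j-q_j)|\le c_{ij}$ to the box.

For a nonempty compact convex set $\mathcal C\subset\mathbb R^n$, let $d_{ij}=\max_{\mu\in\mathcal C}(\mu_i-\mu_j)$. Then $d_{ii}=0$ and $d_{ik}\le d_{ij}+d_{jk}$. Positional gains do not change when a multiple of the all-ones vector $\mathbf 1$ is added to $\mu$. Accordingly, call $\mathcal C$

- *pairwise* if $\mathcal C+\mathbb R\mathbf 1=\{\mu:\mu_i-\mu_j\le d_{ij}\text{ for all }i,j\}$;
- *rectangular* if $\mathcal C+\mathbb R\mathbf 1=\mathcal B+\mathbb R\mathbf 1$ for some box $\mathcal B$.

The polyhedra in the first definition are the L-convex polyhedra of discrete convex analysis [15]. A vector lies in $\mathcal B+\mathbb R\mathbf 1$ exactly when $\max_i(\mu_i-\beta_i)\le\min_j(\mu_j-\alpha_j)$, so
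$$\mathcal B+\mathbb R\mathbf 1=\{\mu:\mu_i-\mu_j\le\beta_i-\alpha_j\text{ for all }i\ne j\}.\tag{5}$$
Hence boxes are pairwise, and they remain so after difference constraints are added.

**Theorem 3.4.** *For every pairwise $\mathcal C\subset[0,1]^n$, Algorithm 2 in Appendix A.2 returns, in $O(n^3)$ time, one ranking that is maximin for every $H_K$ and harmless for every monotone metric.*

## 4 THEORETICAL ANALYSIS

We now show that neither class of sets can be enlarged. An *instance of shape $\mathcal C$* consists of an uncertainty set $\theta+\epsilon\,\mathcal C\subset[0,1]^n$, with $\epsilon>0$, and any benchmark order. Throughout, $\mathcal C$ is nonempty, compact and convex, and rankings may be randomized.

**Theorem 4.1 (all cutoffs).** *Every instance of shape $\mathcal C$ has a ranking that is maximin for all $H_K$ if and only if $\mathcal C$ is pairwise.*

*If $\mathcal C$ is not pairwise, some instance has adjacent cutoffs $K,K'$ such that $V_{H_K}>0$ and, for every $\rho$,*
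$$g_{H_K}(\rho)>0\ \Longrightarrow\ g_{H_{K'}}(\rho)<0.$$

**Theorem 4.2 (all discounts).** *Let $n\ge4$. Every instance of shape $\mathcal C$ has a ranking that is maximin for all positional metrics if and only if $\mathcal C$ is rectangular.*

*If $\mathcal C$ is pairwise but not rectangular, there is an instance in which the rank sum has $V_M>0$, while the benchmark is the only ranking harmless for all $H_K$.*

In both cases the failure is complete: no list attains even a positive fraction of all the best guarantees. For $n\ge3$, Theorem 4.1 applies to confidence ellipsoids. It also applies to a box cut through its interior by a constraint $\sum_i\mu_i=c$, since the facet normals are then $\pm(e_i-\mathbf 1/n)$. Learning the average relevance from a randomized trial can therefore force a choice between metrics.

In practice the intervals are estimated. A routine held-out bound then certifies all discounts together, without assuming that the estimate of $q$ is correct.

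Fix lists for $m$ users and draw a fresh log with independent user-item pairs. As in [4], assume that $\tilde w\in[\hat a,\hat b]\subset[0,W]$ for each pair, with bounds fixed in advance. For each pair, also choose in advance
$$A\in\{or\hat a,\ 1-o(1-r)\hat b\},\qquad B\in\{or\hat b,\ 1-o(1-r)\hat a\}.$$
Let $m\hat G_K$ be the sum of $A$ over pairs entering the top $K$, minus the sum of $B$ over pairs leaving it.

**Proposition 4.3.** *With probability at least $1-\eta$, for all positional metrics simultaneously, the true gain averaged over users is at least*
$$\sum_{K<n}(v_K-v_{K+1})\Big(\hat G_K-W\sqrt{K\log(n/\eta)/m}\Big).$$

## 5 WORKED EXAMPLE

We report no experiments on data. The following instance can be checked by hand. Take $\Gamma=3$ and
$$p=(1,0.5,1,0.5),\qquad q=(0.42,0.5,0.48,0.6),\qquad f^0=(0.9,0.7,0.5,0.4).$$
The intervals are $\{0.42\}$, $[1/3,2/3]$, $\{0.48\}$ and $[2/5,11/15]$.

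**Table 1: Worst-case gain over the benchmark.**

| Method | List | $H_1$ | $H_2$ | $H_3$ |
|---|---|---|---|---|
| Sort by $q$ | 4, 2, 3, 1 | −0.020 | −0.020 | −0.020 |
| Sort by lower bound | 3, 1, 4, 2 | 0.060 | −0.187 | −0.267 |
| BRD, Eq. (3) | 2, 3, 1, 4 | −0.087 | 0.060 | 0 |
| Certain adjacent exchanges only | 1, 2, 3, 4 | 0 | 0 | 0 |
| **BRR** | 3, 2, 1, 4 | **0.060** | **0.060** | **0** |

The order between item 2 and each neighbor is uncertain, so it blocks adjacent exchanges. BRR leaves it in place and exchanges items 1 and 3 across it. Here $\mu^*=(0.42,0.48,0.48,0.42)$.

## 6 RELATED WORK

**Robust Improvement under Confounding.** Worst-case improvement over a baseline was developed for Markov decision processes [17] and treatment policies [2, 9]. BRD [4] is the closest work in recommendation, and PUID [13] personalizes the sensitivity bounds of that framework. Theorems 3.2 and 3.3(a, b) hold for any box, so they cover personalized bounds. The earlier guarantees concern one fixed objective. To our knowledge, simultaneous optimality across ranking metrics and its characterization are new.

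**Safe and Uncertain Ranking.** Gupta et al. [7] limit degradation by restricting changes in exposure. BubbleRank [12] keeps an adjacent exchange once it is confident of the order, which can miss the entire available gain when intervals do not shrink (Table 1). Wang et al. [21] certify the worst-case loss of a proposed list under order constraints. MERIT [6] solves a maximin selection problem without a benchmark.

Our proofs borrow several classical tools. These are the exchange argument for monotone functions of rankings [8], factorization into transpositions that waste no displacement [16], the Hungarian method [10], and the Bruhat order [3]. Ando and Yokoi [1] also use the Bruhat order to analyze a greedy algorithm, for ranking under matroid constraints.

## 7 CONCLUSION

We studied whether the no-harm property of BRD extends from predictions to rankings. Pointwise correction cannot provide it. A single sweep over the benchmark list does, and it is exactly optimal for every position discount. For $n\ge4$, boxes such as those produced by sensitivity analysis are, up to a common shift, the only convex shapes with this property.

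The results for non-positional metrics assume independent labels and valid intervals. We have shown the factor $\Gamma^{-2}$ to be tight only for Recall and deterministic lists. The best constants for NDCG and AUC remain open.

## REFERENCES

[1] S. Ando and Y. Yokoi. 2026. Ranking and rank aggregation with matroid prefix constraints. arXiv:2607.07153.

[2] E. Ben-Michael, D. J. Greiner, K. Imai, and Z. Jiang. 2021. Safe policy learning through extrapolation: Application to pre-trial risk assessment. arXiv:2109.11679.

[3] A. Björner and F. Brenti. 2005. *Combinatorics of Coxeter Groups*. Springer.

[4] S. Ding, P. Wu, F. Feng, Y. Wang, X. He, Y. Liao, and Y. Zhang. 2022. Addressing unmeasured confounder for recommendation with sensitivity analysis. In *KDD*.

[5] J. Dorn and K. Guo. 2023. Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA*.

[6] A. Goldberg, G. Fanti, and N. B. Shah. 2025. A principled approach to randomized selection under uncertainty: Applications to peer review and grant funding. arXiv:2506.19083.

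[7] S. Gupta, H. Oosterhuis, and M. de Rijke. 2024. Practical and robust safety guarantees for advanced counterfactual learning to rank. In *CIKM*.

[8] M. Hollander, F. Proschan, and J. Sethuraman. 1977. Functions decreasing in transposition and their applications in ranking problems. *Annals of Statistics*.

[9] N. Kallus and A. Zhou. 2018. Confounding-robust policy improvement. In *NeurIPS*.

[10] H. W. Kuhn. 1955. The Hungarian method for the assignment problem. *Naval Research Logistics Quarterly*.

[11] V. Lebedev and I. Averbakh. 2006. Complexity of minimizing the total flow time with interval data and minmax regret criterion. *Discrete Applied Mathematics*.

[12] C. Li, B. Kveton, T. Lattimore, I. Markov, M. de Rijke, C. Szepesvári, and M. Zoghi. 2019. BubbleRank: Safe online learning to re-rank via implicit click feedback. In *UAI*.

[13] Z. Li. 2026. PUID: A personalized deconfounding framework for recommender systems under hidden confounding. arXiv:2605.21066.

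[14] M. Mohri, A. Rostamizadeh, and A. Talwalkar. 2018. *Foundations of Machine Learning*. MIT Press.

[15] K. Murota. 2003. *Discrete Convex Analysis*. SIAM.

[16] T. K. Petersen and B. E. Tenner. 2015. The depth of a permutation. *Journal of Combinatorics*.

[17] M. Petrik, M. Ghavamzadeh, and Y. Chow. 2016. Safe policy improvement by minimizing robust baseline regret. In *NeurIPS*.

[18] S. E. Robertson. 1977. The probability ranking principle in IR. *Journal of Documentation*.

[19] R. T. Rockafellar. 1970. *Convex Analysis*. Princeton University Press.

[20] Z. Tan. 2006. A distributional approach for causal inference using propensity scores. *JASA*.

[21] X. Wang, J. Tian, S. Lyu, Y. Gu, Z. Song, X.-W. Chang, and L. Ding. 2026. Exact risk certificates for pairwise-judged reranking. arXiv:2610.24347.

## A APPENDIX

### A.1 Theoretical Proof

Call item $i$ *promoted* if $\pi^*(i)<i$ and *demoted* if $\pi^*(i)>i$.

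**Lemma A.1 (common worst case).** *There is $\mu^*\in\mathcal B$ that is nonincreasing along the list $\pi^*$, equals $\alpha_i$ on promoted items, and equals $\beta_i$ on demoted items.*

*Proof.* Let $\kappa_K$ be the key of the item placed at step $K$. Put $t_K=\min(\kappa_1,\dots,\kappa_K)$ and $t_0=\infty$.

We claim that all keys remaining after step $K$ are at most $t_K$. They are at most $\kappa_K$ by construction. By induction, all keys present at step $K$ are at most $t_{K-1}$, except possibly that of item $K$. If that key exceeds $t_{K-1}$, it is the unique largest and item $K$ is removed. This proves the claim.

Let $i$ be the item placed at step $K$, and set $\mu_i^*=t_K$. These values are nonincreasing along the list. Item $i$ was available at steps $1,\dots,K$ with key at least $\alpha_i$, so
$$\alpha_i\le t_K\le\kappa_K\le\beta_i .$$
If $i>K$, then $\kappa_K=\alpha_i$, so $t_K=\alpha_i$. If $i<K$, its key was already $\beta_i$ after step $K-1$. The claim gives $\kappa_K=\beta_i\le t_{K-1}$, so $t_K=\beta_i$. □

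**Lemma A.2 (safe exchanges).** *The list $\pi^*$ can be reached from the benchmark by a fixed sequence of exchanges, each moving some item $j$ up and some item $i$ down, with*
$$\mu_j-\mu_i\ge\mu_j^*-\mu_i^*\ge0\quad\text{for all }\mu\in\mathcal B.$$

*Proof.* We keep every item between its benchmark position and its target position under $\pi^*$. Suppose the current list is not $\pi^*$. Let $j$ be the misplaced item with the smallest target. All positions before $\pi^*(j)$ are correctly filled, so $j$ is at a position $t>\pi^*(j)$.

Positions $\pi^*(j),\dots,t-1$ hold $t-\pi^*(j)$ items whose targets exceed $\pi^*(j)$. Only $t-\pi^*(j)-1$ such targets are below $t$. Hence some item $i$, at one of these positions $s$, satisfies
$$\pi^*(j)\le s<t\le\pi^*(i).$$
Exchange $i$ and $j$. The invariant is preserved and the total distance to the targets falls, so the process terminates.

By the invariant, $j$ is promoted and $i$ is demoted. Lemma A.1 and $\pi^*(j)<\pi^*(i)$ give $\mu_j-\mu_i\ge\alpha_j-\beta_i=\mu^*_j-\mu^*_i\ge0$. □

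**Lemma A.3 (exchange identity).** *Exchanging item $i$ at position $s$ with item $j$ at position $t>s$ changes the expected metric by $(\mu_j-\mu_i)\Delta(\mu)$, where*
$$\Delta(\mu)=\mathbb E[M(y^{10})-M(y^{01})].$$
*The superscript gives the labels at positions $s,t$, and the other labels are random. For monotone $M$, $\Delta(\mu)\ge0$.*

*Proof.* Condition on the other labels. The metric changes only if $r_i\ne r_j$, and $\mu_j(1-\mu_i)-\mu_i(1-\mu_j)=\mu_j-\mu_i$. □

**Lemma A.4 (thinning).** *Let $Z>0$ be nondecreasing on the positive integers, with $Z(k)/k$ nonincreasing. Let $X$ and $Y$ be sums of independent Bernoulli variables with means $\nu_k$ and $\nu'_k$, where $\nu_k\le\lambda\nu'_k$ and $\lambda\ge1$. Then*
$$\mathbb E[1/Z(1+Y)]\le\lambda\,\mathbb E[1/Z(1+X)].$$

*Proof.* Given $X$, let $T\sim\mathrm{Bin}(X,1/\lambda)$. Then $T$ is stochastically smaller than $Y$, and $T\le X$. Therefore
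$$\mathbb E\frac1{Z(1+Y)}\le\mathbb E\frac1{Z(1+T)}\le\mathbb E\frac{1+X}{(1+T)\,Z(1+X)}.$$
Now condition on $X$ and use
$$\mathbb E\frac1{1+\mathrm{Bin}(k,c)}=\frac{1-(1-c)^{k+1}}{(k+1)c}\le\frac1{(k+1)c}.\tag{6}$$
□

**Lemma A.5 (an isolated direction).** *Suppose $\mathcal C$ is not pairwise. Then there are a set $I$ of at least three items, $\theta\in\mathbb R^I$, distinct $j,k\in I$ and $\sigma\in\{\pm1\}$ with the following property. On $E=\{z\in\mathbb R^I:\sum_iz_i=0\}$, the function $\psi(z)=\min_{\mu\in\mathcal C}\langle z,\mu_I-\theta\rangle$ satisfies:*

*(i) $\psi(z^*)>0$ for some $z^*\in E$;*

*(ii) if $z\ne0$ and $\psi(z)\ge0$, then $\sigma z_j>0$ and $\sigma z_k>0$.*

*Proof.* Choose a minimal $I$ whose coordinate projection $\mathcal C_I$ is not pairwise. Compact convex sets in at most two coordinates are pairwise, so $|I|\ge3$. Let $D$ be the orthogonal projection of $\mathcal C_I$ onto $E$.

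We first find $x\in D$ and a unit vector $z^*\in E$, with at least three nonzero coordinates, such that
$$\psi_0(z):=\min_{\mu\in D}\langle z,\mu-x\rangle\le0$$
vanishes on the hemisphere $\{z\in E:\|z\|=1,\ \langle z,z^*\rangle\ge0\}$ exactly at $z^*$.

*Case 1: $D$ has interior in $E$.* A full-dimensional closed convex set is the intersection of its supporting half-spaces at points where the supporting hyperplane is unique [19, Theorem 18.8]. If all their normals were multiples of vectors $e_i-e_l$, then $\mathcal C_I$ would be pairwise. So some such point $x$ has an inner unit normal $z^*$ with at least three nonzero coordinates. Uniqueness of the supporting hyperplane gives the required property.

*Case 2: $D$ has no interior in $E$.* Let $L\ne\{0\}$ be the space of $z\in E$ for which $\langle z,\cdot\rangle$ is constant on $D$.

No difference $\mu_i-\mu_l$ with $i\neq l$ is constant on $\mathcal C_I$. Otherwise, adding that equation to the pairwise description of $\mathcal C_{I\setminus\{l\}}$ would make $\mathcal C_I$ pairwise.

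Suppose a nonzero $z\in L$ had $z_l=0$. Then the pairwise polyhedron $\mathcal C_{I\setminus\{l\}}+\mathbb R\mathbf 1$ would have empty interior. One of its difference inequalities would be tight throughout, which we just excluded.

Thus all nonzero vectors of $L$ have full support, which forces $\dim L=1$. Take a unit $z^*\in L$ and $x$ in the relative interior of $D$. Then $\psi_0$ vanishes exactly on $L$, as required.

In either case, two coordinates $j,k$ of $z^*$ have the same nonzero sign $\sigma$. The part of the hemisphere where $\sigma z_j\le0$ or $\sigma z_k\le0$ is compact, so $\psi_0<-\epsilon$ there for some $\epsilon>0$. Put $\theta=x-\epsilon z^*$. Then
$$\psi(z)=\psi_0(z)+\epsilon\langle z,z^*\rangle .$$
This is positive at $z^*$. It is negative on that compact part and at all unit vectors outside the hemisphere. Positive homogeneity gives (ii). □

**Proof of Theorem 3.1.** (a) Objective (3) is strictly convex. For $f^0\le f\le1$, the maximizing weight is $a$ when $r=1$ and $b$ when $r=0$. For $0\le f\le f^0$ the weights are reversed. Hence the minimizer is the projection of $f^0$ onto
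$$\Big[\frac{qa}{qa+(1-q)b},\ \frac{qb}{qb+(1-q)a}\Big].$$

Take $\Gamma=3$ and two items with $(f^0,p,q)=(0.9,1,0.7)$ and $(0.75,0.5,0.5)$. Their BRD scores are $0.7$ and $0.75$, and their objectives are $-0.04$ and $0$. So BRD reverses them. But (1) gives $\mu_1=0.7>2/3\ge\mu_2$. Lemma A.3 applies with $\Delta>0$ for each of the three metrics.

(b) For a type $\tau=(p,q)\in(0,1)^2$ we have $pa<1<pb$, so $\alpha(\tau)<q<\beta(\tau)$. Both endpoints are continuous in $\tau$.

Take scores $f>f'$ and any types $\tau,\tau'$. By compactness, the segment joining the types has a subdivision $\tau=\tau_0,\dots,\tau_l=\tau'$ with $\alpha(\tau_{s+1})<\beta(\tau_s)$ for all $s$. Choose $f=f_0>\dots>f_l=f'$.

On the instance with items $(f_s,\tau_s)$ and $(f_{s+1},\tau_{s+1})$, reversal has a negative guarantee. Thus $F(f_s,\tau_s)\ge F(f_{s+1},\tau_{s+1})$. Chaining these inequalities gives $F(f,\tau)\ge F(f',\tau')$. □

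**Proof of Theorem 3.2.** Take $\mu^*$ from Lemma A.1. Since $\pi^*$ sorts $\mu^*$, the rearrangement inequality gives the left side of (4). Next,
$$G_M(\pi^*,\mu)=\sum_i(v_{\pi^*(i)}-v_i)\mu_i .$$
The coefficients are nonnegative on promoted items, nonpositive on demoted items, and zero elsewhere. So $\mu^*$ minimizes this sum over $\mathcal B$, which is the right side of (4). Consequently $g_M(\rho)\le G_M(\rho,\mu^*)\le g_M(\pi^*)$. □

**Proof of Theorem 3.3.** Summing Lemma A.3 along the exchanges of Lemma A.2 gives
$$G_M(\pi^*,\mu)=\sum_l(\mu_{j_l}-\mu_{i_l})\Delta_l(\mu).\tag{7}$$
Every term is nonnegative, which proves (a).

Any list can be turned into $\pi^*$ by filling positions $1,2,\dots$ in turn with the correct item. Each exchange moves up an item of weakly larger $\mu^*$. Lemma A.3 then proves (b).

For (c), consider an exchange at positions $s<t$. Let $X$ and $X'$ count the ones and zeros among the other $n-2$ labels. For NDCG@$K$ and Recall@$K$,
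$$\Delta(\mu)=(v_s-v_t)\,\mathbb E[1/Z(1+X)],$$
where $v$ is the discount in the numerator. For NDCG, $Z(k)=v_1+\dots+v_k$, and for Recall, $Z(k)=k$. Both satisfy the conditions of Lemma A.4. For AUC,
$$\Delta(\mu)=\mathbb E\frac{t-s}{(1+X)(1+X')}=\frac{t-s}{n}\,\mathbb E\Big[\frac1{1+X}+\frac1{1+X'}\Big].$$

By (2) and Lemma A.4, $\Delta(\mu)\ge\Gamma^{-2}\Delta(\mu^*)$ in all three cases. Using Lemma A.2 term by term in (7), and then (b), we get
$$G_M(\pi^*,\mu)\ge\Gamma^{-2}G_M(\pi^*,\mu^*)\ge\Gamma^{-2}V_M .$$

For tightness, let $q_1=0$, so that $\mu_1=0$. Give the other items a common propensity $p$ and the rate $q=1/(1+\Gamma)$. Their interval is $[\alpha,\beta]=[pqa,pqb]$.

A deterministic list starting with item 1 gains nothing in Recall@1. If it starts with $j>1$, set $\mu_j=\alpha$ and the other uncertain relevances to $\beta$. By (6), its gain is at most $\alpha/((n-1)\beta)$.

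Putting a uniformly random item $j>1$ first gains
$$\frac{\mathbb P(\sum_ir_i\ge1)}{n-1}\ge\frac{1-(1-\alpha)^{n-1}}{n-1}.$$
The ratio of the two bounds tends to $a/b$ as $n\to\infty$, and $a/b\to\Gamma^{-2}$ as $p\to0$. □

**Proof of Theorem 3.4.** Regard $(d_{ij})$ as a cost matrix. Let $c_K$ be the minimum cost of matching rows $1,\dots,K$ to distinct columns.

*Nested solutions.* Let $P$ and $P'$ be optimal matchings for $K$ and $K+1$ rows. In their symmetric difference, row $K+1$ starts an alternating path $Q$. All earlier rows are covered by both matchings, so $Q$ ends at a column unused by $P$.

Switching both matchings along $Q$ gives matchings for $K+1$ and $K$ rows with the same combined cost. Hence $P\triangle Q$ is optimal for $K+1$ rows, and it uses the columns of $P$ and one more. Thus Algorithm 2 is well defined, and its top-$K$ set $S_K$ is the column set of an optimal matching $P_K$.

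*Optimality.* Write $\mu(S)=\sum_{i\in S}\mu_i$. For $\mu\in\mathcal C$,
$$\mu(S_K)-\mu([K])=\sum_{(i,j)\in P_K}(\mu_j-\mu_i)\ge-c_K .$$
By assignment duality, there are $\xi\in\mathbb R^K$ and $\zeta\in\mathbb R^n_{\ge0}$ with $\xi_i-\zeta_j\le d_{ij}$ and $\sum_i\xi_i-\sum_j\zeta_j=c_K$.

Put $\nu_i=\min_j(d_{ij}+\zeta_j)$ for $i\in[n]$. The triangle inequality gives $\nu_i-\nu_k\le d_{ik}$, so $\nu\in\mathcal C+\mathbb R\mathbf 1$. Also $\nu_j\le\zeta_j$ for all $j$, and $\nu_i\ge\xi_i$ for $i\le K$. Every $K$-set $S$ therefore has $\nu(S)-\nu([K])\le-c_K$. No randomized ranking can guarantee more, so $S_K$ is maximin.

*No harm.* View $P_K$ as an injection from $[K]$ to $[n]$. Iterating it from $i\in[K]\setminus S_K$ gives a path ending at some $j\in S_K\setminus[K]$. These paths pair the two sets bijectively.

Each path has cost at most 0, since its rows could instead be matched to themselves at cost 0. By the triangle inequality $d_{ij}\le0$, so $\mu_i\le\mu_j$ throughout $\mathcal C$.

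Fix $\mu\in\mathcal C$. Rank the items by decreasing $\mu$, breaking ties in favor of larger indices, and write each list as a word of these ranks. By the pairing, for every $K$ the sorted first $K$ letters of the new word are entrywise at most those of the benchmark word.

The tableau criterion [3, Theorem 2.6.3] says that this condition places the new word below the benchmark word in the Bruhat order. That is, the new word is obtained by a sequence of transpositions, each moving a smaller letter to an earlier position. Lemma A.3 completes the proof. □

**Proof of Theorem 4.1.** Being pairwise is preserved by translation, positive scaling and relabeling, so sufficiency is Theorem 3.4. The second statement implies necessity, and we now prove it. Scaling and adding a multiple of $\mathbf 1$ preserve the signs of positional gains. We may therefore ignore the restriction to $[0,1]^n$.

Take the objects of Lemma A.5. Translate the coordinates in $I$ by $-\theta$. Translate the others so far down that, throughout the set, they are below all coordinates in $I$.

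Let the benchmark list first the $K$ items with $z_i^*<0$, then the rest of $I$, then the remaining items. Number the items in this order, arranging the following:

- If $\sigma=+1$, item $j$ is at position $K+1$, and $K'=K+1$.
- If $\sigma=-1$, item $j$ is at position $K$, and $K'=K-1$.

For a randomized ranking $\rho$ and a cutoff $l$, put $z_i^l=\mathbb P(\rho(i)\le l)-\mathbb 1\{i\le l\}$. Then $G_{H_l}(\rho,\mu)=\langle z^l,\mu\rangle$.

Extend $z^*$ by zeros outside $I$. For small $\delta>0$, the vector $\mathbf 1_{[K]}+\delta z^*$ lies in $[0,1]^n$ and sums to $K$. It is therefore the vector of inclusion probabilities of a random $K$-set. Hence $V_{H_K}\ge\delta\psi(z^*)>0$.

For $l\in\{K,K'\}$, the coordinates of $z^l$ outside $I$ are nonnegative. Move their total onto one item of $I\setminus\{j,k\}$, obtaining $\bar z^l\in E$. This cannot decrease the inner product with any admissible $\mu$, so
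$$g_{H_l}(\rho)\le\psi(\bar z^l).$$

Suppose $g_{H_K}(\rho)>0$. Lemma A.5(ii) gives $\sigma z_k^K>0$. In the benchmark, item $k$ is on the same side of both cutoffs, and $\mathbb P(\rho(k)\le l)$ is nondecreasing in $l$. Thus $\sigma z_k^{K'}\ge\sigma z_k^K>0$, so $\bar z^{K'}\ne0$.

The placement of $j$ forces $\sigma z_j^{K'}\le0$. By Lemma A.5(ii) again, $g_{H_{K'}}(\rho)\le\psi(\bar z^{K'})<0$. □

**Proof of Theorem 4.2.** Sufficiency follows from Theorem 3.2, whose proof applies to any box in $\mathbb R^n$. By Theorem 4.1, it remains to prove the second statement. Let $\mathcal C$ be pairwise.

We first show that $\mathcal C$ is rectangular if
$$d_{ij}+d_{kl}=d_{il}+d_{kj}\quad\text{for all distinct }i,j,k,l.\tag{8}$$
Under (8), $\gamma_{ik}=d_{ij}-d_{kj}$ does not depend on $j\notin\{i,k\}$. It is antisymmetric. Since $n\ge4$, we can choose $j$ outside any triple, which gives $\gamma_{ik}+\gamma_{kl}=\gamma_{il}$. Hence $\gamma_{ik}=\beta_i-\beta_k$ for some vector $\beta$.

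It follows that $\alpha_j=\beta_i-d_{ij}$ does not depend on $i\ne j$. The triangle inequality $d_{ik}\le d_{ij}+d_{jk}$ for distinct $i,j,k$ gives $\alpha_j\le\beta_j$. By (5), $\mathcal C$ is rectangular.

So if $\mathcal C$ is not rectangular, we may relabel the items to have
$$\delta=d_{12}+d_{34}-d_{14}-d_{32}>0.$$
Translation by $\theta$ adds $\theta_i-\theta_j$ to $d_{ij}$ and preserves $\delta$. Translate so that $d_{12}=d_{34}=\delta/4$. Then move the blocks $\{1,2\},\{3,4\},\{5\},\dots,\{n\}$ far apart in decreasing order, so that $d_{ij}>0$ for all $i<j$. Use the benchmark $1,\dots,n$, and rescale into $[0,1]^n$ at the end as before.

The list $2,1,4,3,5,\dots,n$ changes the rank sum by
$$(\mu_4-\mu_1)+(\mu_2-\mu_3)\ge-d_{14}-d_{32}=\delta/2>0.$$

For $K<n$, put $\nu_i=\min_{j>K}d_{ij}$. By the triangle inequality, $\nu$ lies in the translated set plus $\mathbb R\mathbf 1$. It is positive on $[K]$ and nonpositive elsewhere, so every other $K$-set has negative gain at $\nu$.

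A ranking harmless for $H_K$ must therefore have top-$K$ set $[K]$ almost surely. If this holds for all $K$, it is the benchmark. □

**Proof of Proposition 4.3.** The identities preceding (1) give $\mathbb EA\le\mu\le\mathbb EB$ for each pair. So $\mathbb E\hat G_K$ is at most the true average gain in $H_K$.

The sum $m\hat G_K$ has at most $2mK$ independent terms, each with range at most $W$. Hoeffding's inequality [14] gives
$$\mathbb P(\hat G_K-\mathbb E\hat G_K>t)\le\exp\{-mt^2/(KW^2)\}.$$
Set the right side to $\eta/n$ and take a union bound over $K<n$. The result follows from $G_M=\sum_{K<n}(v_K-v_{K+1})G_{H_K}$, whose coefficients are nonnegative. □

### A.2 Algorithm

**Algorithm 2: BRR for pairwise uncertainty sets**

```
Input: the matrix (d_ij), indexed in benchmark order.
Start from the empty matching;
for K = 1, ..., n do
    Add row K and augment along a minimum-cost alternating path;
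    Place the newly matched column at position K;
end
Return the resulting ranking;
```

This is one run of the Hungarian method, which takes $O(n^3)$ time in its standard shortest-path implementation. The ranking is the order in which the columns are first matched.
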